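# How Much p-Mean Welfare Can Equilibria Guarantee? Asymptotically Tight Bounds for Deterministic Budget-Balanced Mechanisms in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Murhekar et al. [2023] proposed a budget-balanced mechanism for federated learning and claimed that its positive Nash equilibria maximize every $p$-mean welfare. We give a two-agent counterexample, and then determine what can be guaranteed. We consider all deterministic budget-balanced mechanisms that know the budgets and linear costs but not the payoffs. We compare their worst pure equilibrium with the best feasible allocation of data and money.

Let each utility be money, which cannot be negative, plus a concave payoff of the total data that vanishes at zero. For $p\in[0,1]$, the optimal approximation ratio tends to an explicit constant $\rho(p)$ as the number $n$ of agents grows, with $\rho(0)=e^{1/e}$, $\rho(1/2)=9/8$ and $\rho(1)=1$. For $p<0$, it is $\Theta(n^{(1-p)/(1-2p)})$. If one mechanism must serve all $p\in[0,1]$, the ratio tends to $2.05\ldots$, which a rule that ignores the agents attains. For general concave utilities and $n\ge3$, the optimal ratio is exactly $n$ for every $p\neq0$. The upper bounds for a single $p$ use Maskin-type mechanisms.

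## 1 Introduction

In federated learning (FL), agents pay individually for the data they collect and all benefit from the trained model. A server can use payments to influence how much data is collected and who bears its cost. The $p$-mean of the agents' utilities evaluates both decisions. It is average welfare at $p=1$, Nash welfare at $p=0$, and egalitarian welfare at $p=-\infty$.

Murhekar et al. [2023] adapted the tax-subsidy scheme of Falkinger et al. [2000] to this setting. Their payments sum to zero and use no information about payoffs. Their welfare theorem states that every equilibrium with positive contributions maximizes the $p$-mean, for all $p\le1$ at once. This fails when costs differ (Example 1), but a better mechanism might still deliver it. We therefore ask:

*How close to the optimal $p$-mean welfare can a budget-balanced mechanism keep all its equilibria, without knowing the payoffs?*

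### 1.1 Our Contributions

We allow deterministic mechanisms with arbitrary messages and study their pure equilibria. No agent can end with negative money, no bound on the payoffs is known to the server, and $n\ge3$. An instance is *standard* if each utility is money plus a concave, non-decreasing payoff of the total data that vanishes at zero. The table gives the infimum of the approximation ratio over all mechanisms. Arrows denote limits as $n\to\infty$.

| Objective | Standard instances | General concave utilities |
|---|---|---|
| $p=1$ | $1$ | $n$ |
| $0<p<1$ | $\to\rho(p)>1$ (Definition 2) | $n$ |
| $p=0$ | $\to e^{1/e}$ | $\to e^{1/e}$ |
| $-\infty<p<0$ | $\Theta(n^{(1-p)/(1-2p)})$ | $n$ |
| $p=-\infty$ | $\Theta(\sqrt n)$ | $n$ |
| all $p\in[0,1]$ at once | $\to2.05\ldots$ | $n$ |

**Lower Bounds for All Mechanisms:** Once some data is collected, an equilibrium cannot rule out that particular agents gained a great deal from the first few samples. The server therefore cannot tell who needs the remaining money. We quantify the resulting loss for every cost vector, using smooth, strictly increasing payoffs.

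**Matching Mechanisms:** For $p\in[0,1]$, we approach $\rho(p)$ by maximizing the welfare of linearized utilities. This also works for payoffs that are concave in the whole sample vector, a generalization that Murhekar et al. ask about. For $p<0$, our mechanism sometimes cancels training altogether. We prove that every mechanism with ratio below $n$ must do so.

**One Mechanism for Many Objectives:** On standard instances, the asymptotically best guarantee for all $p\in[0,1]$ at once comes from spending about 49% of the budget on data and dividing the rest equally.

### 1.2 Related Work

**Incentives in FL.** Doshi et al. [2025] extend the framework of Murhekar et al., combining budget-balanced transfers with the learning of model parameters. Procaccia et al. [2025] and Alkarmi et al. [2026] study mechanisms when the value of a sample depends on who supplies it. To our knowledge, no earlier work gives tight bounds on $p$-mean welfare for $p<1$ over all mechanisms in this model.

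**Nash implementation.** Groves and Ledyard [1977] and Walker [1981] implement Pareto efficient provision of public goods, which does not by itself control a $p$-mean. Plaut [2020] implements welfare functions of the $p$-mean family for bandwidth allocation. Our Lemma 2 is the monotonicity condition of Maskin [1999], and Lemma 4 adapts his canonical mechanism. Lotteries can circumvent monotonicity (Abreu and Sen [1991]); Remark 2 gives a version of our lower bounds that survives them.

**The constant $e^{1/e}$.** This constant appears in the price of anarchy lower bounds of Brânzei et al. [2017] for market mechanisms. Garg et al. [2025] show that competitive equilibria approximate Nash welfare within $e^{1/e}$. Tao and Zheng [2025], the closest work to ours, prove the same tight bound for Lindahl equilibria. Our upper bound at $p=0$ is essentially theirs, combined with implementation. What is new at $p=0$ is that no mechanism does better, even with a single public good.

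## 2 Problem formulation

We use the budget model of Murhekar et al. [2023, Section 4]. Agent $i$ collects $s_i\ge0$ samples at unit cost $c_i>0$ and ends with money $b_i\ge0$. Fixed costs are deducted from the budgets, whose total is $B>0$. Since payments sum to zero, the feasible outcomes are

$$X=\Big\{(b,s)\ge0:\ \sum_i b_i+\sum_i c_is_i=B\Big\}.$$

Write $S=\sum_i s_i$. We choose the units of money and data so that $B=n$ and $\min_i c_i=n$. Every outcome then satisfies

$$S\le1,\qquad \sum_i b_i\le n(1-S).\tag{1}$$

Every pair $(b,S)\ge 0$ with $\sum_i b_i=n(1-S)$ is feasible, by letting the cheapest agent collect the data.

Utilities $u_i(b_i,s)$ are defined for all non-negative arguments. We consider three nested classes of instances.

- **General:** each $u_i$ is non-negative, continuous, concave, non-decreasing, and strictly increasing in $b_i$.
- **Quasi-linear:** in addition, $u_i=b_i+a_i(s)$.
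- **Standard:** in addition, $a_i$ depends only on $S$, and $a_i(0)=0$.

The $p$-mean of a vector $w\ge0$ is $W_p(w)=(\frac1n\sum_i w_i^p)^{1/p}$. We take $W_0$ to be the geometric mean and $W_{-\infty}$ the minimum. We write $u(x)$ for the vector of utilities at outcome $x$.

A *mechanism* consists of a message set for each agent and a map from message profiles to $X$. It may depend on the costs, the budgets and $p$, but not on the utilities. An *equilibrium* is a pure Nash equilibrium. As in the original model, there are no participation constraints.

**Definition 1 (Ratio).** A mechanism has *$p$-ratio at most $R$* on a class if every instance in the class has an equilibrium, and every equilibrium outcome $x$ satisfies $W_p(u(y))\le R\,W_p(u(x))$ for all $y\in X$.

**Remark 1.** Murhekar et al. compare an equilibrium only with other outcomes of their own payment rule. A constant mechanism passes that test trivially, so we use the common benchmark $X$ to compare mechanisms. The next example uses their weaker benchmark.

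### 2.1 A counterexample to exact welfare maximization

Their mechanism pays agent $i$ the amount $\beta\big(c_is_i-\frac1{n-1}\sum_{j\ne i}c_js_j\big)$, where $\beta$ is determined by the costs.

**Example 1.** For this example we drop the choice of units. Take two agents with budget $2$ each, costs $(1,2)$, and payoffs $a_1=\frac43\sqrt S$ and $a_2=\frac83\sqrt S$. Their equation (6) reads $3\beta^2-3\beta+\frac23=0$, and the prescribed root is $\beta=\frac13$. Hence

$$u_1=2-\tfrac23S+\tfrac43\sqrt S,\qquad u_2=2-\tfrac13s_1-\tfrac43s_2+\tfrac83\sqrt S.$$

The positive equilibria are the positive vectors with $S=1$. On this segment, $u_1=\frac83$ and $u_2=\frac{13}3-s_2$. Moving half of agent 2's contribution to agent 1 is a Pareto improvement. So no positive equilibrium maximizes $W_p$ among positive sample vectors, for any finite $p$.

This contradicts Theorem 4.1 of their paper. Its proof verifies their equation (26), a consequence of the stationarity conditions, but not the stationarity condition (21) itself.

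## 3 Lower Bounds: What Equilibria Cannot Reveal

We first define the constant that governs $p\in[0,1]$.

**Definition 2 (The constant $\rho$).** Set $\rho(0)=e^{1/e}$ and $\rho(1)=1$. For $0<p<1$, let $v$ be the positive root of

$$(1+v)^{1-p}=1+(1-p)\,p^{p/(1-p)}\,v,\tag{2}$$

and set $\rho(p)=(1+1/v)^{(1-p)/p}$.

For example, $p=1/2$ gives $v=8$ and $\rho=9/8$. The next lemma, proved in Appendix A, yields both the lower and the upper bound.

**Lemma 1.** *Let $0<p<1$. Equation (2) has a unique positive root $v$, and $t:=p^{1/(1-p)}v>1$. For all $V,\tau\ge0$,*

$$(V+\tau)^p-\rho(p)^p\,(V+1)^p\le v^{p-1}(\tau-1).\tag{3}$$

*Equality holds at $(V,\tau)=(0,t)$ and at $(V,\tau)=(v,0)$.*

We use only one property of mechanisms.

**Lemma 2 (Maskin [1999]).** *Let $x$ be an equilibrium outcome for utilities $u$. Suppose that $u_i(y)\le u_i(x)$ implies $u_i'(y)\le u_i'(x)$, for all $i$ and all $y\in X$. Then $x$ is an equilibrium outcome for $u'$.*

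*Proof.* Keep the same messages. A deviation that is unprofitable under $u$ remains unprofitable under $u'$. $\square$

The same proof applies when an agent's permitted deviations depend on the others' messages, as they do under the budget constraints of Murhekar et al.

Fix a smooth, concave, non-decreasing function $h:[0,\infty)\to[0,1]$ with $h(z)=2z$ for $z\le1/4$ and $h(z)=1$ for $z\ge1$.

**Lemma 3.** *Let a mechanism have $p$-ratio at most $R$ on standard instances. Let $x$ be an equilibrium outcome of a standard instance, with $S(x)>0$ and $u(x)>0$. For every set $P$ of $k\ge1$ agents and every $V>0$,*

$$R\ \ge\ \frac{W_p\big(\frac nk\mathbf 1_P+V\mathbf 1_{P^c}\big)}{W_p\big(u(x)+V\mathbf 1_{P^c}\big)}.\tag{4}$$

*In particular:*

*(a) If $p=0$ and the agents in $P$ have average utility at most $\mu$, then $R\ge(n/(k\mu))^{k/n}$.*

*(b) If $p<0$, then $R\ge n/u_j(x)$ for every agent $j$.*

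*Proof.* Take $0<\sigma\le S(x)$, and add $Vh(S/\sigma)$ to the payoff of each agent outside $P$. The new instance is standard. The added term equals $V$ at $x$ and is at most $V$ everywhere. By Lemma 2, $x$ remains an equilibrium outcome, and its welfare is the denominator of (4).

Compare $x$ with the outcome that collects $\sigma$ data and divides $n(1-\sigma)$ money equally within $P$. Letting $\sigma\to0$ gives (4).

For (a), let $V\to\infty$ and apply the AM–GM inequality within $P$. For (b), take $P=\{j\}$ and let $V\to\infty$. $\square$

A mechanism can escape Lemma 3 only by collecting no data. For $p\ge0$, a single agent is enough to rule this out.

**Theorem 3.1.** *Fix $p\in[0,1)$. Every mechanism has $p$-ratio at least $\rho(p)-o(1)$ on standard instances as $n\to\infty$. The error term depends only on $n$ and $p$.*

*Proof.* Let the ratio be $R<\infty$ and put $K=R^n$. Consider the payoffs

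$$a_1(S)=S+2n\,h(KS),\qquad a_i(S)=S\quad(i\ge2),$$

and let $x=(b,s)$ be an equilibrium outcome.

We first show that $S(x)>0$. Suppose not, and replace $a_1$ by $a_1'(S)=S+4nKS$. An outcome $y$ with $u_1(y)\le u_1(x)\le n$ has $h(KS(y))\le1/2$. It therefore has $KS(y)\le1/4$, and so $u_1'(y)=u_1(y)$. By Lemma 2, $x$ remains an equilibrium outcome, with welfare at most $1$. But the outcome with $S=1$ has $W_p\ge W_0\ge(4nK)^{1/n}>R$, a contradiction.

Put $w_i=b_i+S(x)>0$. By (1), $\sum_i w_i\le n$. Also $u_i(x)=w_i$ for $i\ge2$, and $u_1(x)\le w_1+2n$.

*Case $p=0$.* Let $P$ consist of the $k=\lfloor n/e\rfloor$ agents with the smallest utilities among $2,\dots,n$. Their average utility is at most $n/(n-1)$. Lemma 3(a) gives $R\ge((n-1)/k)^{k/n}$, which tends to $e^{1/e}$.

*Case $0<p<1$.* Take $v$ and $t$ from Lemma 1, and put $k=\lceil n/t\rceil$ and $f=k/n$. Choose $P$ uniformly among the sets of $k$ agents. Subadditivity and concavity of $z\mapsto z^p$ give

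$$\mathbb E\Big[W_p\big(u(x)+v\mathbf 1_{P^c}\big)^p\Big]\le \frac{(2n)^p}{n}+f+(1-f)(v+1)^p.$$

Some $P$ meets this bound. For that $P$, inequality (4) gives

$$R^p\ge\frac{f^{1-p}+(1-f)v^p}{f+(1-f)(v+1)^p+2n^{p-1}}\ \longrightarrow\ \frac{\frac1t\,t^p+(1-\frac1t)v^p}{\frac1t+(1-\frac1t)(v+1)^p}.$$

Average the two equality cases of (3) with weights $1/t$ and $1-1/t$. The right-hand sides cancel, so this limit equals $\rho(p)^p$. $\square$

For $p<0$, collecting no data can be acceptable even when some agents value it enormously. Define

$$N=n^{(1-p)/(1-2p)},\qquad\text{so that}\qquad (n/N)^{1-1/p}=N.\tag{5}$$

At $p=-\infty$, read $N=\sqrt n$ and $1/p=0$.

**Theorem 3.2.** *Let $-\infty\le p<0$ and $n\ge2$. Every mechanism has $p$-ratio at least $\lfloor N\rfloor$ on standard instances. A mechanism whose equilibria always have $S>0$ has $p$-ratio at least $n$.*

*Proof.* Let $k=\lfloor N\rfloor$. Give $k$ agents the payoff $S$, and give the others the payoff $KS$, where $K>1$. By (1), the first $k$ agents have total utility at most $n$ in every outcome. If for some $K$ an equilibrium has $S>0$, then Lemma 3(b) shows that the ratio is at least $k$.

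Otherwise, for every $K$, all equilibria have $S=0$ and hence welfare at most $1$. Collect $K^{-1/2}$ data and divide the remaining money equally among the first $k$ agents. As $K\to\infty$, the welfare of this outcome tends to $(n/k)^{1-1/p}$, which is at least $N$ by (5).

For the second claim, give every agent the payoff $S$. In any equilibrium some agent has utility at most $1$, and Lemma 3(b) applies. $\square$

**Implications.** For each $p<1$ and all large $n$, no change of payment rule or message space recovers exact welfare maximization. This holds even with identical costs. If all agents must contribute, as Murhekar et al. assume, every negative $p$ loses a factor of $n$.

**Remark 2 (Randomization).** Suppose the baseline payoffs $a_i(0)\ge0$ are also unknown. Then the bounds $\rho(p)-o(1)$ for $p\in[0,1)$ and $n$ for $p<0$ extend to the expected welfare of mixed equilibria of randomized mechanisms.

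To see this, start from $a_i(S)=S$. The expected equilibrium utilities $w$ satisfy $\sum_iw_i\le n$. Adding the constant $V$ to a payoff changes no preference over lotteries. Since $W_p$ is concave, (4) holds with $w$ in place of $u(x)$ and with no condition on $S$. The computations above then apply.

## 4 Upper Bounds: Mechanisms from Certificates

Let $X^+$ be the set of outcomes in which every agent has positive money. A *certificate* consists of an outcome $x\in X^+$ and a menu $D_i\subseteq X^+$, possibly empty, for each agent. It is *valid* for an instance if $u_i(y)\le u_i(x)$ for all $i$ and all $y\in D_i$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $n\ge3$. For every non-empty family of certificates, there is a mechanism whose equilibrium outcomes on each general instance are exactly the outcomes of the valid certificates in the family.*

We therefore need a family that always contains a valid certificate, and in which validity implies high welfare.

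**Theorem 4.1.** *Let $n\ge3$, $p\in[0,1]$ and $\varepsilon\in(0,1)$. Some mechanism has $p$-ratio at most $\rho(p)/(1-\varepsilon)$ on quasi-linear instances.*

*For $p=0$, the guarantee holds on general instances. Moreover, every equilibrium of that mechanism gives each agent at least a $(1-\varepsilon)/n$ fraction of her maximum utility over $X$.*

*Proof.* Fix $x^\circ\in X$ with all coordinates positive, and put $X_\varepsilon=(1-\varepsilon)X+\varepsilon x^\circ$. Let $\phi(z)=z^p$ if $p>0$, and $\phi(z)=\ln z$ if $p=0$. Given price vectors $\pi_1,\dots,\pi_n\in\mathbb R^n_{\ge0}$, define

$$\ell_i(b,s)=b_i+\pi_i\cdot s.$$

For every choice of prices, and every maximizer $x$ of $\sum_i\phi(\ell_i(\cdot))$ over $X_\varepsilon$, include the certificate with outcome $x$ and menus

$$D_i=\{y\in X^+:\ell_i(y)\le\ell_i(x)\}.$$

*A valid certificate exists.* The compact set $X_\varepsilon$ lies in the open positive orthant. On it, the supergradients $(\kappa_i,g_i)$ of $u_i$ with respect to $(b_i,s)$ are non-negative and uniformly bounded. Also $\kappa_i\ge u_i(b_i+1,s)-u_i(b_i,s)$, which is bounded away from zero. Hence all profiles of supergradients lie in a compact box $\Gamma$ on which every $\kappa_i$ is positive.

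Map $(x,(\kappa_i,g_i)_i)\in X_\varepsilon\times\Gamma$ to the product of two sets: the maximizers for the prices $\pi_i=g_i/\kappa_i$, and the profiles of supergradients at $x$. This correspondence has non-empty convex values and a closed graph. By the theorem of Kakutani [1941], it has a fixed point. There we have $u_i(y)\le u_i(x)+\kappa_i(\ell_i(y)-\ell_i(x))$ for all $y$, so the certificate is valid.

*Validity bounds the utilities.* Now take any valid certificate. By continuity along segments from $x$, the outcome $x$ maximizes $u_i$ over $\{y\in X:\ell_i(y)\le\ell_i(x)\}$. An outcome $o_i$ with $s=0$ and $b_i=0$ satisfies this constraint strictly. Lagrange duality therefore gives $\lambda_i\ge0$ such that

$$u_i(y)\le V_i+\lambda_i\ell_i(y)\quad\text{for all }y\in X,\qquad V_i:=u_i(x)-\lambda_i\ell_i(x).\tag{6}$$

Taking $y=o_i$ shows that $V_i\ge0$. At $x$, a little money can be moved either to or from agent $i$. If $u_i$ is quasi-linear, applying (6) to both moves gives $\lambda_i=1$.

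*Validity implies high welfare.* Fix $y\in X_\varepsilon$ and put $\tau_i=\ell_i(y)/\ell_i(x)$. First-order optimality of $x$ gives

$$\sum_i\ell_i(x)^p(\tau_i-1)\le0.\tag{7}$$

We claim that $W_p(u(y))\le\rho(p)W_p(u(x))$.

- For $p=1$, sum (6) over $i$ and use (7).
- For $0<p<1$, apply (3) with $V=V_i/\ell_i(x)$ and $\tau=\tau_i$, and multiply by $\ell_i(x)^p$. Together with (6), this gives
$$u_i(y)^p-\rho(p)^pu_i(x)^p\le v^{p-1}\ell_i(x)^p(\tau_i-1).$$
Sum over $i$ and use (7).
- For $p=0$, inequality (6) gives $u_i(y)/u_i(x)\le\max\{1,\tau_i\}\le e^{\tau_i/e}$, whatever the value of $\lambda_i$. By (7), $\sum_i\tau_i\le n$. This proves the claim, and also shows that $u_i(y)\le n\,u_i(x)$.

Finally, every $y\in X$ satisfies $u((1-\varepsilon)y+\varepsilon x^\circ)\ge(1-\varepsilon)u(y)$, by concavity and non-negativity. Lemma 4 completes the proof. $\square$

**Theorem 4.2.** *Let $n\ge3$ and $-\infty\le p<0$, and let $N$ be as in (5). Some mechanism has $p$-ratio at most $4N+6$ on standard instances.*

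*Proof.* Put $k=\lceil N\rceil\le n$ and $\theta=n/(2k)$. For each set $P$ of $k$ agents, include two certificates.

- **Cancel.** Set $S=0$. Agents in $P$ receive money $\frac12+\theta$, and the others receive $\frac12$. For $i\in P$, the menu consists of the outcomes in $X^+$ with $S=\frac12$ and $b_i=\frac12$. The other menus are empty. This certificate is valid exactly when $a_i(\frac12)\le\theta$ for all $i\in P$.
- **Train.** Set $S=\frac12$. Agents in $P$ receive money $\frac14+\frac\theta2$, and the others receive $\frac14$. For $i\notin P$, the menu consists of the outcomes in $X^+$ with $S=0$ and $b_i=\frac14+\theta$. The other menus are empty. This certificate is valid exactly when $a_i(\frac12)\ge\theta$ for all $i\notin P$.

If $P$ consists of the $k$ agents with the smallest values $a_i(\frac12)$, then one of its two certificates is valid. Concavity also gives $a_i(S)\le2a_i(\frac12)$ for all $S\le1$.

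A valid Cancel certificate has welfare at least $\frac12$. In any outcome $y$, the agents in $P$ have average utility at most $n/k+2\theta=2n/k$. Since $p<0$, dropping the other agents' terms from the sum can only increase $W_p$. Therefore

$$W_p(u(y))\le(n/k)^{-1/p}\cdot\frac{2n}k\le2N,$$

and the ratio is at most $4N$.

A valid Train certificate with outcome $x$ gives every agent $u_i(x)\ge\max\{n/(4k),\,a_i(\frac12)\}$. Every outcome $y$ therefore satisfies

$$u_i(y)\le n+2a_i(\tfrac12)\le(4k+2)\,u_i(x),$$

and the ratio is at most $4N+6$. Now apply Lemma 4. $\square$

Without quasi-linearity, money no longer provides a common scale for the utilities.

**Theorem 4.3.** *Let $n\ge3$ and $p\in[-\infty,1]\setminus\{0\}$. The infimum of the $p$-ratio on general instances is $n$. The lower bound uses only utilities of the form $u_i(b_i,S)$.*

*Proof.* The last statement of Theorem 4.1 gives the upper bound.

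For the lower bound, take $u_i=b_i+S$ and an equilibrium outcome $x$. By (1), some agent $j$ has $u_j(x)\le1$. Multiplying $u_j$ by $\omega>0$ preserves all equilibria. Let $y$ collect $\sigma>0$ data and give all remaining money to $j$.

Send $\omega\to\infty$ if $p>0$, and $\omega\to0$ if $p<0$. The welfare of $y$, divided by $\omega$, tends to $n^{-1/p}u_j(y)$. The same quantity for $x$ has limit superior at most $n^{-1/p}$. Thus the ratio is at least $n(1-\sigma)$, and $\sigma$ is arbitrary. $\square$

**Implications.** In the full generality of the model of Murhekar et al., Nash welfare is the only $p$-mean that admits a ratio independent of $n$. With quasi-linear utilities and $p\in[0,1]$, letting payoffs depend on who supplies the data does not change the limiting ratio.

## 5 Simultaneous Guarantees: A Fixed Allocation Is Optimal

Let $R^*=2.05\ldots$ be the unique root above $1$ of $e\ln R=R/(R-1)$. Put $\sigma=1/R^*$ and $\mu=1-\sigma$. Then $R^*=e^{1/(e\mu)}$ and $2<R^*<e$. The next lemma is proved in Appendix C.

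**Lemma 5.** *Let $V,b\in\mathbb R^n_{\ge0}$ with $\sum_i b_i\le n$. For every $p\in[0,1]$, we have $W_p(V+b)\le e^{1/(e\mu)}\,W_p(V+\mu\mathbf 1)$.*

**Theorem 5.1.** *On standard instances, the constant mechanism that collects $\sigma$ data and leaves each agent $\mu$ money has $p$-ratio at most $R^*$ for every $p\in[0,1]$. For each $R<R^*$ and all sufficiently large $n$, no mechanism has both $0$-ratio and $1$-ratio at most $R$ on standard instances.*

*Proof.* Let $x$ be the constant outcome, and let $y$ be an outcome with money $b$ and total data $S$. If $S\le\sigma$, apply Lemma 5 with $V_i=a_i(\sigma)$.

If $S>\sigma$, put $z_i=R^*u_i(x)\ge R^*-1\ge1$. Concavity gives $a_i(S)\le(S/\sigma)a_i(\sigma)\le Sz_i$. Using (1),

$$\sum_i z_i^{p-1}\big(u_i(y)-z_i\big)\le\sum_i b_i-(1-S)\sum_i z_i^p\le0.$$

Since $W_p$ is concave, it follows that $W_p(u(y))\le W_p(z)=R^*W_p(u(x))$.

For the lower bound, suppose both ratios are at most $R$. Take $a_1(S)=n^2S$ and $a_i(S)=S/n$ for $i\ge2$. An equilibrium with total data $S$ has total utility at most $n+n^2S$, while the optimum is at least $n^2$. The guarantee for $p=1$ thus forces $S\ge1/R-1/n$, which is positive for large $n$.

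Agents $2,\dots,n$ then have total utility at most $n(1-1/R)+2$. For large $n$, their average utility is at most $\mu$. Apply Lemma 3(a) to the $k=\lfloor n/(e\mu)\rfloor$ of them with the smallest utilities. This gives $R\ge e^{k/n}$. The right-hand side tends to $R^*$, a contradiction. $\square$

## 6 Discussion

On standard instances, the best equilibrium guarantee changes abruptly at Nash welfare: it is constant for $p\ge0$ and polynomial in $n$ for $p<0$. The loss comes from not knowing to whom money should be redistributed.

Our single-objective mechanisms show that the lower bounds are tight. They use an integer game and may depend on $p$, and we claim nothing about their mixed equilibria or about convergence of dynamics. It is open whether $\rho(p)$ can be approached by a continuous mechanism with convergent best response dynamics. Our lower bounds also use payoffs that are large relative to the budgets. The optimal ratio under a known bound on payoffs, or under participation constraints, remains to be determined.

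## A Appendix to Section 3

*Proof of Lemma 1.* The left side of (2) minus its right side is strictly concave in $v$. It vanishes at $0$, has positive derivative there, and tends to $-\infty$. So it has a unique positive root.

At $v_0=p^{-1/(1-p)}$, the right side equals $1/p=v_0^{1-p}$, which is less than the left side. Hence $v>v_0$, which means $t>1$.

Put $\alpha=v^{p-1}$ and write $\rho=\rho(p)$. Then $pt^{p-1}=\alpha$, and (2) gives

$$\rho^p=\alpha(1+v)^{1-p}=\alpha+(1-p)t^p.$$

Thus $\tau\mapsto\rho^p+\alpha(\tau-1)$ is the tangent to $\tau^p$ at $t$. This proves (3) for $V=0$, with equality at $\tau=t$.

If $\tau\ge1$, the left side of (3) is non-increasing in $V$, because $\rho>1$. So (3) holds for all $V\ge0$.

If $\tau<1$, Hölder's inequality gives

$$(V+\tau)^p+(1/v)^{1-p}(1-\tau)^p\le(1+1/v)^{1-p}(V+1)^p=\rho^p(V+1)^p.$$

Since $(1-\tau)^p\ge1-\tau$, inequality (3) follows.

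Finally, $v^p-\rho^p(v+1)^p=v^p-\alpha(v+1)=-\alpha$, which is equality at $(v,0)$. $\square$

## B Appendix to Section 4

*Proof of Lemma 4.* Each agent announces a certificate from the family, an outcome in $X^+$, and a non-negative integer. Say that she *endorses* a certificate if she announces it together with the integer $0$. The outcome is chosen as follows.

1. If all agents endorse the same certificate, choose its outcome $x$.
2. If exactly $n-1$ agents endorse the same certificate, let $i$ be the remaining agent. Choose her announced outcome if it lies in that certificate's menu $D_i$. Otherwise choose the certificate's outcome.
3. In all other cases, choose the outcome announced by the agent with the largest integer, breaking ties by index.

These rules are unambiguous because $n\ge3$. From a profile under rule 1, agent $i$ can reach exactly $D_i\cup\{x\}$. Such a profile is therefore an equilibrium if and only if its certificate is valid.

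Under rule 2, an endorsing agent can announce an integer larger than all the others. This triggers rule 3 and lets her choose any outcome in $X^+$. Under rule 3, every agent can do the same. In both cases she gains strictly by keeping $s$ and taking half of another agent's money. Hence there are no other equilibria. $\square$

## C Appendix to Section 5

*Proof of Lemma 5.* Since $W_p$ is symmetric, concave and non-decreasing, $W_p(V+b)$ is maximized by raising the smallest coordinates of $V$ to a common level. We may therefore assume that $V_i+b_i=\max\{V_i,\theta\}$ for some $\theta>0$.

Put $U=V+\mu\mathbf 1$. With maxima and minima taken coordinatewise,

$$\frac{W_p(V+b)}{W_p(U)}\le\frac{W_p(\max\{U,\theta\})}{W_p(U)}\le\frac{\theta}{W_p(\min\{U,\theta\})}\le\frac{\theta}{W_0(\min\{U,\theta\})}.$$

The middle step is an equality for $p=0$. For $p>0$, raise the fraction to the power $p$ and subtract $\frac1n\sum_i\max\{U_i^p-\theta^p,0\}$ from its numerator and denominator. This cannot decrease a fraction that is at least $1$.

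The last expression in the display is the geometric mean of the numbers $\max\{1,\theta/U_i\}$. Since $\theta\le V_i+b_i$,

$$\max\{1,\theta/U_i\}\le\max\{1,b_i/\mu\}\le e^{b_i/(e\mu)}.$$

The claim now follows from $\sum_i b_i\le n$. $\square$
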